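\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exact Asymptotics across the Condensation Transition\\ in the Entanglement of a Random Pure State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the R\'enyi entropy of fixed order $q>1$ of a random pure state of an $N\times M$ system, as $N\to\infty$ with $M-N$ fixed. We determine its probability density up to a factor $1+o(1)$, uniformly from the typical entropy down to any fixed positive entropy. This range contains the transition at which the largest Schmidt eigenvalue leaves the others. The transition occurs closer to the typical value than was predicted, and it is rounded by a logistic law in a window of width of order $N^{-(3q-1)/(2q-1)}$. On the high-entropy side we work at logarithmic accuracy. The transition on that side, believed to be of third order for all $q>1$, is so only for $q>3/2$. For $1<q<3/2$ its order is $4q/(2q-1)$.
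\end{abstract}

\maketitle

Random pure states are the usual benchmark for entanglement in a large bipartite system. Their mean entropy is within a constant of the maximum~\cite{Lubkin,Page}. To decide how exceptional a given state is, however, one needs the distribution of the entropy far from its mean. Nadal, Majumdar and Vergassola~\cite{NMV1} computed its leading exponential order by a saddle-point argument and found three regimes. In this Letter we prove an asymptotically exact formula on the low-entropy side, and we correct the description of both transitions.

Let the two subsystems have dimensions $N\le M$. For a Haar distributed state, the eigenvalues of the reduced density matrix have the density~\cite{ZS}
\begin{equation}\label{jpdf}
\frac1{Z_N}\prod_i\lambda_i^{\alpha}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\;\delta\Big(\sum_i\lambda_i-1\Big),\qquad
Z_N=\frac1{\Gamma(D_N)}\prod_{j=1}^N\frac{\Gamma(1+\kappa j)\,\Gamma(1+\alpha+\kappa(j-1))}{\Gamma(1+\kappa)},
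\end{equation}
where $\kappa=\beta/2$ and $D_N=N(\alpha+1)+\kappa N(N-1)$. The value of $Z_N$ is Selberg's integral. The quantum case is $\beta=2$, $\alpha=M-N$. We allow any fixed $\beta>0$, $\alpha>-1$ and real $q>1$; Ref.~\cite{NMV1} has $\alpha=\kappa-1$. Write $x_i=N\lambda_i$, let $\PP_N$ be the law of $x$, and let $x_{(1)}\ge x_{(2)}$ be its two largest coordinates. The R\'enyi entropy is
\[
S_q=\ln N-\frac{\ln\hat s}{q-1},\qquad \hat s=\frac1N\sum_ix_i^q\in[1,N^{q-1}].
\]

In the picture of~\cite{NMV1}, the spectrum conditioned on $\hat s=s$ has a gap at the origin for $s<s_1$ (regime I). It then touches the origin (regime II), and beyond the typical value $\bar s$ one eigenvalue detaches (regime III). For $q=2$ see also~\cite{Facchi08}. The first transition is stated to be of third order for every $q>1$ in~\cite{NMV1,NMV2,Facchi19}, and of fourth order for the von Neumann entropy in~\cite{Facchi13}. The second was reconsidered in~\cite{NMV2}, where it was found to be abrupt and was placed at
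\begin{equation}\label{old}
\bar s+\sigma^{2q/(2q-1)}N^{-(q-1)/(2q-1)},\qquad\text{where}\quad
\bar s=\frac{4^q\,\Gamma(q+1/2)}{\sqrt\pi\,\Gamma(q+2)},\quad \sigma^2=\frac q2(q-1)^2\bar s^2 .
\end{equation}
These are all nonrigorous calculations on the exponential scale.

Related results are known for other models. Augeri~\cite{Augeri} proved large deviation principles for moments of $\beta$-ensembles without a trace constraint, at a fixed distance from the mean. Valov, Meerson and Sasorov~\cite{VMS} predicted a transition of fractional order for Gaussian matrices. The free energy expansions of~\cite{BG} require an analytic potential that confines the gas, and both properties can fail here. For independent stretched exponential variables, the competition between a collective fluctuation and one large term goes back to Nagaev~\cite{Nagaev}; see~\cite{iid} for recent accounts and~\cite{AGL} for phase coexistence in the zero-range process. That work suggests the form of Theorem~\ref{T2} below.

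We now state the results. The solution of regime II found in~\cite{NMV1,NMV2} can be parametrized by $v>-1$, with $\tau=v/(q-1)$, as follows:
\begin{gather}
s=\bar s\,\Big(1+\frac v2\Big)\Big(1+\frac v{q+1}\Big)^{-q},\qquad L=\frac{4(q+1)}{q+1+v},\qquad
h(x)=q\int_0^1\big(a^2+(1-a^2)x\big)^{q-1}da,\nonumber\\
\rho_s(x)=\frac2{\pi L}\sqrt{\frac{L-x}x}\,\big[1+\tau\,(h(x/L)-1)\big]\quad(0<x<L),\label{rho}\\
\Phi(s)=\frac12\Big[\ln\Big(1+\frac v{q+1}\Big)-\frac v{q+1}+\frac{v^2}{2q(q+1)}\Big].\nonumber
\end{gather}
Since $ds/dv<0$, the function $\Phi$ is analytic. At $v=0$ we have $s=\bar s$, $\Phi=\Phi'=0$ and $\Phi''=\sigma^{-2}$, and $\bar\rho=\rho_{\bar s}$ is the Marchenko--Pastur law. The point $s_1$ corresponds to $v=2q-1$. We write $f\asymp g$ if $f/g$ stays between two positive constants.

\begin{theorem}\label{T1}
For $1<s\le\bar s$ the limit $\Phi_*(s)=-\lim_N(\beta N^2)^{-1}\ln\PP_N(\hat s\le s)$ exists. It equals $\Phi(s)$ on $[s_1,\bar s]$, and as $d\downarrow0$,
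\[
\Phi_*(s_1-d)-\Phi(s_1-d)\asymp
\begin{cases}d^3,&q>3/2,\\ d^3/\ln(1/d),&q=3/2,\\ d^{\,4q/(2q-1)},&1<q<3/2.\end{cases}
\]
\end{theorem}

Thus the third derivative has no jump when $q\le3/2$. As $q\downarrow1$ the exponent tends to the value $4$ found in~\cite{Facchi13}.

Our main result concerns $s\ge\bar s$. The relevant scales are
\begin{equation}\label{scales}
t_c=\Big(\frac{q-1}q\,\sigma^2N\Big)^{\frac1{2q-1}},\qquad \delta=\frac{t_c^q}N=\frac{q-1}q\,\sigma^2t_c^{1-q},\qquad
y=\frac{s-\bar s}\delta,\qquad y_c=\frac{2q-1}{2q-2}.
\end{equation}
Configurations with no detached eigenvalue will contribute
\[
A_N(s)=N\sqrt{\frac\beta{2\pi\sigma^2}}\;\exp\Big[-\beta N^2\Phi(s)+N\Psi(s)-\frac{\sigma^2\Psi'(\bar s)^2}{2\beta}\Big].
\]
Here $\Psi(s)$ is $\int[(\kappa-1)\ln\rho_s+\alpha\ln x]\rho_s\,dx$ minus its value at $\bar s$. It is analytic near $\bar s$, and it vanishes identically if $\beta=2$ and $M=N$.

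To describe one detached eigenvalue at $t$, put $n=N-1$, $\theta=(N-t)/n$ and
\[
w(t)=\frac{Z_n}{Z_N}\Big(\frac tN\Big)^{\alpha+\beta n}\Big(1-\frac tN\Big)^{D_n-1},\qquad
H(\epsilon,u)=\int\ln(1-\epsilon x)\rho_u(x)\,dx .
\]
Let $\gamma=y_c-3/4$ and $\cU=[\bar s-\gamma\delta,\bar s+\gamma\delta]$. For $y\ge y_c-1/12$ and $u\in\cU$, let $t=t(u)$ be the largest root in $(0,N)$ of
\[
F(t,u):=t^q+n\theta^qu=Ns,\qquad\text{and set}\qquad E(u)=\ln A_n(u)+\ln w(t)+\beta nH(\theta/t,u).
\]
We shall see that for large $N$, in the range of the next theorem, $E$ has a unique maximizer $u_*$ in $\cU$. With $t_*=t(u_*)$, define
\[
B_N(s)=\frac{\sigma}{q\,t_*^{q-1}}\sqrt{\frac{2\pi}{\beta\Delta}}\;e^{E(u_*)},\qquad \Delta=1-\frac1{2q}\Big(\frac{t_c}{t_*}\Big)^{2q-1}.
\]

\begin{theorem}\label{T2}
Fix $\varepsilon\in(0,1)$ and $K\ge4$. Uniformly over $\bar s\le s\le(1-\varepsilon)N^{q-1}$ and over intervals $I\ni s$ of length $N^{-K}$,
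\[
\PP_N(\hat s\in I)=(1+o(1))\,|I|\,p_N(s),\qquad
p_N=\begin{cases}A_N,&y<y_c-\frac1{12},\\ A_N+B_N,&|y-y_c|\le\frac1{12},\\ B_N,&y>y_c+\frac1{12}.\end{cases}
\]
If $\alpha\ge0$, as in the quantum case, the density of $\hat s$ itself is $(1+o(1))p_N(s)$, uniformly in the same range.
\end{theorem}

\begin{corollary}\label{C}
For large $N$ the equation $A_N=B_N$ has a root $s_2=\bar s+(y_c+o(1))\delta$. Let $R$ be a sufficiently large constant. Uniformly over $s$ and $I$ as in Theorem~\ref{T2}, we have $\PP_N(x_{(2)}>R\mid\hat s\in I)=o(1)$ and
\[
\PP_N(x_{(1)}>R\mid\hat s\in I)=\frac1{1+\exp[-\beta N^2\delta\,(s-s_2)/\sigma^2]}+o(1).
\]
For $s\ge s_2$, given $\hat s\in I$ and $x_{(1)}>R$, the eigenvalue $x_{(1)}$ is asymptotically normal with center $t_*$ and standard deviation $\sigma(1-t_*/N)^q/(q\,t_*^{q-1}\sqrt{\beta\Delta})$. At $s=s_2$ we have $t_*\sim t_c$ and $u_*-\bar s\sim(s_2-\bar s)/(2q-1)$.
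\end{corollary}

The value \eqref{old} is what one obtains if the detached eigenvalue carries the whole excess $s-\bar s$. In fact the sea of the other eigenvalues keeps the fraction $1/(2q-1)$, and this lowers the threshold for every $q>1$. For the purity, $s_2-2\sim3\cdot2^{-1/3}N^{-1/3}$ instead of $2^{4/3}N^{-1/3}$, and the window has width of order $N^{-5/3}$.

The proofs use three representations of the Coulomb gas, which we record first. Constants $c,C>0$ do not depend on $N$ or $s$, and $N$ is large.

First, let $\QQ$ be the Laguerre law on $(0,\infty)^N$, with density proportional to $\prod x_i^\alpha e^{-\kappa Nx_i}\prod_{i<j}|x_i-x_j|^\beta$. Put $m_p=N^{-1}\sum x_i^p$. By homogeneity, $x/m_1$ has law $\PP_N$ and is independent of $m_1$, and $\kappa N^2m_1$ is a Gamma variable of shape $D_N$. In particular $m_1\in[1/2,2]$ except with probability $e^{-cN^2}$. Under $\QQ$ we write $\hat s=m_q/m_1^q$.

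Second, under $\PP_N$ write $t=x_{(1)}$ and denote the other coordinates by $\theta\xi_1,\dots,\theta\xi_n$. This substitution in \eqref{jpdf} shows that $(t,\xi)$ has the law
\begin{equation}\label{peel}
w(t)\prod_j(1-\theta\xi_j/t)_+^\beta\;dt\;\PP_n(d\xi),\qquad\text{and}\qquad N\hat s=F(t,\hat u),\quad\hat u=\frac1n\sum_j\xi_j^q .
\end{equation}
Let $\ell=\ln w$. Stirling's formula gives $\ell(1)=O(N)$, and $\ell'(t)=(\alpha+\beta n)/t-(D_n-1)/(N-t)$. Hence, if the constant $R$ is large,
\begin{equation}\label{ell}
\ell(t)\le-\kappa Nt/2\quad\text{and}\quad\ell'(t)\le-\kappa N/2\quad\text{for }t\ge R/16,\qquad \QQ(x_{(1)}>R/8)\le e^{-cN}.
\end{equation}
Also $\ell(t)\sim-\kappa Nt$ for $1\ll t\ll N$, and $|\ell'|\le CN$ if $t\ge1$ and $t/N$ is bounded away from $1$.

Third, let $\omega_p$ be the mixture of the arcsine laws on $[0,r]$, $0<r<1$, with weight $pr^{p-1}dr$. Its moment of order $k$ is $pa_k/(p+k)$, where $a_k=\Gamma(k+1/2)/(\sqrt\pi\,\Gamma(k+1))$. At $x\ge0$ the arcsine law has logarithmic potential $\ln(r/4)+g(x/r)$, where $g=0$ on $[0,1]$ and $g(x)=2\operatorname{arcosh}\sqrt x$ for $x>1$. So $\omega_p$ has potential $-\ln4-1/p+x^p/(pa_p)-W_p(x)$, where $W_p=0$ on $[0,1]$ and
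\begin{equation}\label{omega}
W_p(x)=\int_1^xpr^{p-1}g(x/r)\,dr\quad(x>1),\qquad\text{while}\qquad
\omega_p(x)=\int_x^1\frac{pr^{p-1}\,dr}{\pi\sqrt{x(r-x)}}\quad(x<1).
\end{equation}
The substitution $r=x+(1-x)a^2$ gives $\omega_q=h\omega_1$ and $W_q'=hW_1'$. Therefore $\rho_s$ is $(1-\tau)\omega_1+\tau\omega_q$ dilated by $L$. It has mass $1$, mean $1$ and $q$th moment $s$, and
\begin{equation}\label{pot}
\int\ln|x-x'|\rho_s(x')\,dx'=\mu_0+V(x)-W(x),\qquad V(x)=\mu_1x+\mu_2x^q .
\end{equation}
Here $\mu_0=\ln(L/4)-1+v/q$, $\mu_1=2(1-\tau)/L$, $\mu_2=\tau/(qa_qL^q)$ and $W(x)=[(1-\tau)W_1+\tau W_q](x/L)$. Let $\cE(\rho)=-\iint\ln|x-x'|\,d\rho\,d\rho$ and $\mathcal I=\cE/2-1/4$. Inserting the moments gives
\begin{equation}\label{ids}
\mathcal I(\rho_s)=\Phi(s),\qquad\Phi'(s)=-\mu_2,\qquad\mu_1+qs\mu_2=\tfrac12,\qquad\int(\mu_1x^2+q\mu_2x^{q+1})\rho_s\,dx=1 .
\end{equation}

\medskip
{\em Regime I:} We prove Theorem~\ref{T1}. The existence of the limit follows the standard argument of~\cite{BAG}. Let $\mathcal A$ be the weakly compact set of probability measures on $[0,\infty)$ with mean $1$ and $q$th moment at most $s$. We claim that $\Phi_*(s)=\min_{\mathcal A}\mathcal I$.

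The normalizing constant of $\PP_N$ is $N^{D_N-1}Z_N=e^{-\beta N^2/4+o(N^2)}$, and $\prod x_i^\alpha$ has integral $e^{O(N)}$ over $\{\sum x_i=N\}$. Replace $|x_i-x_j|$ by $\max(|x_i-x_j|,\eta)$. The resulting energy is continuous on $\mathcal A$ and increases to $\cE$ as $\eta\downarrow0$. This gives the upper bound on the probability.

For the lower bound, let $\rho$ be a bounded density with compact support, mean $1$ and $q$th moment less than $s$. Then $\rho^{\otimes N}(\hat s\le s)\to1$, and the entropy of $\rho^{\otimes N}$ relative to $\QQ$ is $\beta N^2\mathcal I(\rho)+o(N^2)$. The entropy inequality gives $\ln\QQ(\hat s\le s)\ge-\beta N^2\mathcal I(\rho)-o(N^2)$. Such densities approach the minimum: mix a minimizer with a little of a narrow uniform law centered at $1$, truncate, convolve with a narrow uniform law (which does not increase $\cE$), and dilate to restore the mean. This proves the claim.

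For $\rho\in\mathcal A$ of finite energy, \eqref{pot} gives
\begin{equation}\label{square}
\mathcal I(\rho)-\Phi(s)=\tfrac12\cE(\rho-\rho_s)+\mu_2\Big(s-\int x^qd\rho\Big)+\int W\,d\rho .
\end{equation}
If $s\le\bar s$, all three terms are nonnegative. Indeed $\cE(\nu)=\int_0^\infty|\hat\nu(k)|^2dk/k$ for $\nu$ of mass zero, $\tau\ge0$, and $h\ge1$ on $[1,\infty)$. The function $h$ increases from $h(0)=q/(2q-1)$, so the minimum of the bracket in \eqref{rho} is $1-v/(2q-1)$. Hence $\rho_s\in\mathcal A$ and $\Phi_*=\Phi$ for $s_1\le s\le\bar s$.

Now let $s=s_1-d$. Near the origin,
\[
\rho_s(x)=k(x)\,x^{-1/2}\big[-d'+\tau\,(h(x/L)-h(0))\big],\qquad k(x)\asymp1,\quad d'\asymp d .
\]
Since $h'(x)\asymp\int_0^1(a^2+x)^{q-2}da$, the increment $h(x)-h(0)$ is of order $x$, $x\ln(1/x)$ or $x^{q-1/2}$ in the three cases of the theorem. Put $\zeta=d$, $d/\ln(1/d)$ or $d^{2/(2q-1)}$ accordingly. We must show that the minimum of \eqref{square} is of order $d^2\zeta$. For small $d$ there are constants $c_1,C_1,C_2$ such that $\rho_s\le-c_1d\,x^{-1/2}$ on $(0,c_1\zeta)$, $\rho_s\ge-C_1d\,x^{-1/2}$ everywhere, $\rho_s\ge C_1d\,x^{-1/2}$ on $(C_2\zeta,4C_2\zeta)$, and $\rho_s\ge0$ beyond $C_2\zeta$.

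Take a smooth $\phi\ge0$ supported in $(-c_1,c_1)$ with $\phi(0)>0$. Every $\rho\in\mathcal A$ has $\int\phi(x/\zeta)\,d(\rho-\rho_s)\ge cd\zeta^{1/2}$. The quantity $\int|k||\hat\phi(k)|^2dk$ is invariant under dilations of $\phi$, so Cauchy--Schwarz gives $\cE(\rho-\rho_s)\ge cd^2\zeta$.

Conversely, add to $\rho_s$ the function $C_1d\,x^{-1/2}(1_{(0,C_2\zeta)}-1_{(C_2\zeta,4C_2\zeta)})$. The sum is nonnegative. The added function has mass zero, and by scaling its energy is a constant times $d^2\zeta$. Its moments of orders $1$ and $q$ are $O(d\zeta^{3/2})$. Since $1,x,x^q$ are linearly independent, we can cancel them with multiples of two fixed smooth functions of mass zero, supported in an interval where $\rho_s\ge c$. The result lies in $\mathcal A$, and for it the last two terms of \eqref{square} vanish and the first is $O(d^2\zeta)$. \qed

\medskip
{\em Regime II:} We next find exact asymptotics near $\bar s$ for a gas with no eigenvalue above a large constant $R$. The method is to transport a tilted gas back to $\QQ$, as was done for confining potentials in~\cite{transport}. The singularity of $x^q$ at the origin requires fluctuation bounds that hold up to the hard edge.

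Let $\HH=\{z:\operatorname{Re}z\ge0,\ |z|\le5R\}$. For a configuration $(r_i)$ with law $\QQ$, set
\[
\nu=\sum_i\delta_{r_i}-N\bar\rho,\qquad G_\nu(z)=\int\frac{\nu(dr)}{z-r},\qquad\cN=\oint_{\partial\HH}|z|^{1/4}\,|G_\nu(z)|\,|dz| .
\]

\begin{lemma}\label{L1}
$\EE_\QQ[e^{c\cN^2};\,r_{(1)}\le3R]\le C$.
\end{lemma}

\begin{proof}
We adapt the loop equation method of~\cite{BMP}. Let $|z|\le5R$ and $\eta=\im z>0$. Put $S=N^{-1}\sum(z-r_i)^{-1}$ and $G=\int(z-r)^{-1}\bar\rho(r)dr$, so that $zG^2-zG+1=0$. With $X=S-G$ and $B=S+G-1$ we have $zS^2-zS+1=zXB$.

Both $S$ and $G$ have negative imaginary part, so $|B|\ge|\im S|+|\im G|$. Moreover $1+|G|\le C|z|^{-1/2}$ and $|\im G|\ge\eta\bar\rho([0,|z|])/(4|z|^2)\ge c\eta|z|^{-3/2}$. It follows that
\[
|S|+|X|\le\frac{C|z||B|}\eta,\qquad\sum_i\frac1{|z-r_i|^2}\le\frac{N|B|}\eta,\qquad\frac1N\sum_i\frac{r_i}{|z-r_i|^3}\le\frac{2|z||B|}{\eta^2}.
\]
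Integrate by parts with the vector field $\sum_ir_i(z-r_i)^{-1}\partial_i$. There is no boundary term because $\alpha>-1$, and we get
\[
\EE_\QQ\Big[\phi\Big(\kappa N^2zXB+\alpha NS+(1-\kappa)\sum_i\frac z{(z-r_i)^2}\Big)+\sum_i\frac{r_i\,\partial_i\phi}{z-r_i}\Big]=0 .
\]
Choose $\phi=X^{k-1}\bar X^k/(zB)$ with an integer $k\ge1$. The three bounds above yield
\[
\EE_\QQ|X|^{2k}\le\frac C{N\eta}\EE_\QQ|X|^{2k-1}+\frac{C(k+|z|/\eta)}{(N\eta)^2}\EE_\QQ|X|^{2k-2}.
\]
As $G_\nu=NX$, H\"older's inequality gives $\|G_\nu(z)\|_{2k}\le C\sqrt k\,|z|^{1/2}|\im z|^{-3/2}$. By conjugation this also holds for $\im z<0$.

On the imaginary axis this bound is integrable against $|z|^{1/4}|dz|$. For the arc $|z|=5R$, suppose $r_{(1)}\le3R$ and apply Cauchy's formula to $(1-16R^2/z^2)^2G_\nu(z)$ outside the circle of radius $4R$. It gives $|G_\nu(z)|\le C\oint_{|z'|=4R}|\im z'|^2|G_\nu(z')||dz'|$. By Minkowski's inequality, $\|\cN1_{r_{(1)}\le3R}\|_{2k}\le C\sqrt k$ for all $k$, which proves the lemma.
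\end{proof}

\begin{lemma}\label{L2}
For $s$ near $\bar s$ there is an increasing map $T$ on $[0,5R]$, with $T(0)=0$, that pushes $\bar\rho$ to $\rho_s$. It extends analytically to $\HH\setminus\{0\}$, with $|T'-1|\le C|\tau|$ and $|T''(z)|\le C|\tau||z|^{-1/2}$. The kernel $\Lambda(r,r')=\ln\frac{T(r)-T(r')}{r-r'}$ satisfies
\begin{equation}\label{cancel}
\int\Lambda(r,r')\bar\rho(r')\,dr'=V(T(r))-r/2+{\rm const},\qquad0\le r\le5R .
\end{equation}
\end{lemma}

\begin{proof}
Let $f_p$ denote either the distribution function of $\omega_p$ on $(0,1)$ or $W_p$ on $(1,\infty)$. Integration by parts in \eqref{omega} shows that $f_p-xf_p'/p$ does not depend on $p$. Thus $f_q-f_1=xf_1'(h/q-1)$, and $f^\tau=(1-\tau)f_1+\tau f_q$ solves
\[
\partial_\tau f^\tau+\mathcal V_\tau\,\partial_xf^\tau=0,\qquad\mathcal V_\tau(x)=x\,\frac{1-h(x)/q}{1+\tau(h(x)-1)} .
\]
Let $T_\tau$ be the flow of $\mathcal V_\tau$ started at the identity. It fixes $0$, and it fixes $1$ because $h(1)=q$. Hence $f^\tau\circ T_\tau=f_1$ in both cases. So $T(r)=LT_\tau(r/4)$ pushes $\bar\rho$ to $\rho_s$, and $W(T(r))=W_1(r/4)$. Subtracting \eqref{pot} at $(\bar s,r)$ from \eqref{pot} at $(s,T(r))$ gives \eqref{cancel}.

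On bounded parts of the sector $|\arg z|<3\pi/4$, the function $h$ is analytic and bounded, and $|h'(z)|\le C\int_0^1(a^2+|z|)^{-1}da\le C|z|^{-1/2}$. In a smaller sector, and for small $\tau$, Cauchy's estimates give $|\mathcal V_\tau|\le C|z|$, $|\mathcal V_\tau'|\le C$ and $|\mathcal V_\tau''|\le C|z|^{-1/2}$. The flow moves $\ln z$ by $O(\tau)$, so orbits starting in $\frac14\HH$ stay in that sector. The bounds on $T$ follow from $\ln T_\tau'=\int_0^\tau\mathcal V'_{a}(T_{a})\,da$.
\end{proof}

\begin{proposition}\label{P}
Let $R$ be a large constant.

(a) For all sufficiently small $d\ge0$, uniformly in $N$, we have $\PP_N(\pm(\hat s-\bar s)\ge d,\ x_{(1)}\le R)\le CA_N(\bar s\pm d)$.

(b) Suppose $s\to\bar s$ and $\epsilon\to0$ as $N\to\infty$. If $I\ni s$ is an interval with $N^{-K}\le|I|\le N^{-3}$, then
\[
\EE_N\Big[\prod_i(1-\epsilon x_i)^\beta;\ \hat s\in I,\ x_{(1)}\le R\Big]=(1+o(1))\,|I|\,A_N(s)\,e^{\beta NH(\epsilon,s)}.
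\]
\end{proposition}

\begin{proof}
On $\Omega=\{1/2\le m_1\le2,\ x_{(1)}\le Rm_1\}$ define the finite measure
\[
d\QQ_s=\exp\big[-\beta N^2\mu_2(\hat s-s)+\beta N^2\Phi(s)-N\Psi(s)-\beta NH(\epsilon,s)\big]\prod_i(1-\epsilon x_i/m_1)^\beta\,d\QQ .
\]

\emph{Total mass.} Substitute $x_i=T(r_i)$; on $\Omega$ we have $r_{(1)}\le3R$. Cauchy's formula on $\partial\HH$ shows that $|\nu(f)|\le C\cN\sup_{\HH}|z|^{-1/4}|f(z)-f(0)|$ if $f$ is continuous on $\HH$ and analytic inside. Consequently
\begin{equation}\label{lin}
\Big|m_p-\int x^p\rho_s\Big|\le\frac{C_p\,\cN}N\quad(p\ge1),\qquad|\nu(\psi)|\le C|\tau|\cN,\quad\text{where }\psi(r)=(1-\kappa)\ln T'(r)+\alpha\ln\frac{T(r)}r .
\end{equation}
Similarly $\sum_i\ln(1-\epsilon x_i/m_1)=NH(\epsilon,s)+O(|\epsilon|\cN)$.

Since $\HH$ is convex, $\Lambda(z,z')=\ln\int_0^1T'(az+(1-a)z')\,da$ is $\frac12$-H\"older in each variable, with constant $C|\tau|$. Hence
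\[
|\Lambda(z,z')-\Lambda(z,0)-\Lambda(0,z')+\Lambda(0,0)|\le C|\tau|\min(|z|,|z'|)^{1/2}\le C|\tau||zz'|^{1/4}.
\]
As $\nu$ has mass zero, Cauchy's formula in both variables gives $|\iint\Lambda\,d\nu\,d\nu|\le C|\tau|\cN^2$.

Expand $\hat s=m_q/m_1^q$ around $(m_1,m_q)=(1,s)$. By \eqref{lin} and the third identity in \eqref{ids},
\[
\tfrac12m_1+\mu_2(\hat s-s)=\tfrac12+N^{-1}\nu(V\circ T)+O(|\tau|\cN^2/N^2).
\]
So in the variables $r$, the logarithm of the density of $e^{-\beta N^2\mu_2(\hat s-s)}d\QQ(x)$ with respect to $d\QQ(r)$ is
\[
\kappa\sum_{i,j}\Lambda(r_i,r_j)+\sum_i\psi(r_i)-\beta N\nu(V\circ T-r/2)+O(|\tau|\cN^2).
\]
Write $\sum\delta_{r_i}=N\bar\rho+\nu$. By \eqref{cancel}, the part of the double sum that is linear in $\nu$ cancels the third term. The deterministic parts are $\kappa N^2\iint\Lambda\,d\bar\rho\,d\bar\rho=-\beta N^2\Phi(s)$ and $N\bar\rho(\psi)=N\Psi(s)$; for the latter use $T'=\bar\rho/\rho_s\circ T$ on $(0,4)$. We conclude that
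\begin{equation}\label{RN}
d\QQ_s=1_\Omega(Tr)\,\exp\big[O\big((|\tau|+|\epsilon|)(1+\cN^2)\big)\big]\,d\QQ(r).
\end{equation}
The indicator equals $1$ if $r_{(1)}\le R/8$ and $\cN\le cN$. By Lemma~\ref{L1} and \eqref{ell}, the mass of $\QQ_s$ is therefore bounded for small $|\tau|+|\epsilon|$, and it tends to $1$ under the hypotheses of (b). Take $\epsilon=0$ and $s=\bar s\pm d$. Since $-\mu_2=\Phi'(s)$ has the sign of $s-\bar s$, Markov's inequality and the independence of $m_1$ give (a).

\emph{Central limit theorem.} Assume the hypotheses of (b) and let $Y=N(\hat s-s)$. Given a real $\lambda$, define $s'$ by $\beta N(\Phi'(s')-\Phi'(s))=\lambda$. Then $N(s'-s)\to\lambda\sigma^2/\beta$, and by Taylor's formula
\[
\frac{d\QQ_{s'}}{d\QQ_s}=\exp\Big[\lambda Y-\frac{\sigma^2}\beta\Big(\frac{\lambda^2}2+\lambda\Psi'(\bar s)\Big)+o(1)\Big]
\]
with a deterministic error. Both masses tend to $1$. Thus the law of $Y$ under $\QQ_s$ tends to the normal law with mean $\sigma^2\Psi'(\bar s)/\beta$ and variance $\sigma^2/\beta$.

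\emph{Local limit theorem.} Let $\cD=N^{-1}\sum x_i^2\partial_i$, so that $\cD m_p=pm_{p+1}/N$ and
\[
J:=\cD Y=q\,(m_{q+1}m_1-m_qm_2)/m_1^{q+1}.
\]
At the moments of $\bar\rho$ we have $J>0$, because $x$ and $x^{q-1}$ have positive covariance under $x\bar\rho(x)dx$. Choose a smooth cutoff $\chi=\chi_1(m_1,m_2,m_q,m_{q+1})\prod_i\chi_0(x_i)$ with values in $[0,1]$. Here $\chi_0=1$ on $[0,R/4]$ and $\chi_0=0$ beyond $R/3$. The factor $\chi_1$ equals $1$ near the moments of $\bar\rho$ and is supported where $1/2<m_1<2$ and $J\ge c$. Then $\chi$ is supported in $\Omega$. If $\chi\ne1$, then $r_{(1)}>R/8$ or $\cN>cN$. So $\QQ_s(\chi\neq1)\le e^{-cN}$ by \eqref{ell}, \eqref{RN}, Lemma~\ref{L1} and Cauchy--Schwarz.

For $f$ supported in the support of $\chi$, integration by parts gives $\int\cD f\,d\QQ_s=-\int f\Theta\,d\QQ_s$, where
\[
\Theta=\beta N\big(m_1-\tfrac12m_2-\mu_2J\big)+(2+\alpha-\beta)m_1+\beta\,\cD\sum_i\ln(1-\epsilon x_i/m_1).
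\]
By the last two identities in \eqref{ids}, the first bracket vanishes at the moments of $\rho_s$. Hence $|\Theta|\le C(1+\cN)$ by \eqref{lin}. On the support of $\chi$, the function $\cD\Theta$ and the first two $\cD$-derivatives of $\chi$ and $J$ are bounded. Using $e^{i\lambda Y}=(i\lambda J)^{-1}\cD e^{i\lambda Y}$ and integrating by parts twice, we obtain
\[
\Big|\int\chi e^{i\lambda Y}d\QQ_s\Big|\le\frac C{\lambda^2}\int(1+\cN^2)\,d\QQ_s\le\frac C{\lambda^2}.
\]
By Fourier inversion and dominated convergence, the density of $Y$ under $\chi\QQ_s$ converges uniformly to the normal density found above. Therefore
\[
\QQ_s(\hat s\in I)=(1+o(1))\,N|I|\sqrt{\beta/(2\pi\sigma^2)}\;e^{-\sigma^2\Psi'(\bar s)^2/(2\beta)}+O(e^{-cN}).
\]
On this event $N^2\mu_2(\hat s-s)=o(1)$. Part (b) follows from the definition of $\QQ_s$ and the independence of $m_1$.
\end{proof}

\medskip
{\em Regime III:} We prove Theorem~\ref{T2}. It was argued in~\cite{NMV1} that convexity favors a single detached eigenvalue. The next lemma makes this quantitative for every $s$.

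\begin{lemma}\label{L3}
If $R$ is large, then $\PP_N(\hat s\ge s,\ x_{(2)}>R)\le e^{-N}\,\PP_N(\hat s\ge s)$ for all $s$.
\end{lemma}

\begin{proof}
Let $\varpi$ be the density of $\QQ$. Consider a configuration $(a,b,x')$ whose two largest coordinates are $a\ge b>R/2$. Replace it by $(a+b/q,r,x')$ with $r\in[1,2]$. Since $(a+b/q)^q\ge a^q+b^q$, this increases $m_q$. It also decreases $m_1$, so it increases $\hat s$. Comparing the two densities factor by factor,
\[
\varpi(a,b,x')\prod_j|r-x_j'|^\beta\le C^Nb^{\beta N+|\alpha|}e^{-\kappa N(1-1/q)b}\,\varpi(a+b/q,r,x'),
\]
with $C$ independent of $R$. By Jensen's inequality, $\int_1^2\prod_j|r-x'_j|^\beta dr\ge(2e)^{-\beta N}$. Integrate over $r$, $a$ and $x'$ at fixed $b$, and then over $b$. For large $R$ we find
\[
\QQ(\hat s\ge s,\ x_{(2)}>R/2)\le\QQ(\hat s\ge s)\,N^2C^N\int_{R/2}^\infty b^{\beta N+|\alpha|}e^{-\kappa N(1-1/q)b}db\le e^{-2N}\QQ(\hat s\ge s).
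\]
The left side is at least $\PP_N(\hat s\ge s,\ x_{(2)}>R)\,\QQ(m_1\ge1/2)$.
\end{proof}

Fix $R$ large enough for all the preceding statements, with also $R^{q-1}\ge4\bar s$ and $\kappa R\ge20$. Let $t_+=(1-\varepsilon/2)^{1/q}N$. In the notation \eqref{peel}, define
\[
G_1=\{x_{(1)}\le R\},\qquad G_2=\{x_{(2)}\le R<t\le t_+,\ \hat u\in\cU\},\qquad\cS=\{\hat s\ge\inf I\}.
\]
Call $G_1$ \emph{active} if $y\le y_c+1/12$, and $G_2$ \emph{active} if $y\ge y_c-1/12$. For $R<t\le t_+$, the condition $x_{(2)}\le R$ reads $\xi_{(1)}\le R/\theta$, and $R/\theta$ lies between $R$ and a constant $R'$. Proposition~\ref{P} holds for both $R$ and $R'$ with the same asymptotics, and hence for any cutoff in between.

\emph{Step 1: the saddle point.} Let $G_2$ be active and $u\in\cU$. Since $n\theta^q=N+O(t)$, the root $t=t(u)$ satisfies
\begin{equation}\label{root}
(t/t_c)^q=(1+o(1))\Big(y-\frac{u-\bar s}\delta\Big)\ge\frac23-o(1),\qquad t\le(1-\varepsilon)^{1/q}N .
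\end{equation}
We have $F_u=n\theta^q$, $F_t=q(t^{q-1}-\theta^{q-1}u)$, $F_{tu}=-q\theta^{q-1}$ and $F_{tt}\sim q(q-1)t^{q-2}$. Hence, with relative errors $o(1)+O(t/N)$,
\[
t'(u)\simeq-\frac Nq\,t^{1-q},\qquad t''(u)\simeq-\frac{q-1}{q^2}N^2t^{1-2q},\qquad\ell'(t)\simeq-\kappa N .
\]
Also $\ell''=O(1+N/t^2)$, so $\ell''t'^2=o(N^2)$. The first two $u$-derivatives of $\theta/t$ are $O(Nt^{-1-q})$ and $O(N^2t^{-1-2q})$. The terms $n\Psi$ and $\beta nH$ therefore contribute $o(N^2\delta)$ to $E'$ and $o(N^2)$ to $E''$. Finally, $(t_c/t)^a\,t/N=o(1)$ for each $a>0$. Using \eqref{scales} we obtain, uniformly,
\begin{equation}\label{Eder}
E'(u)=\frac{\beta N^2\delta}{\sigma^2}\Big[\frac{(t_c/t)^{q-1}}{2(q-1)}-\frac{u-\bar s}\delta+o(1)\Big],\qquad
E''(u)=-\frac{\beta N^2}{\sigma^2}\Big[1-\frac{(t_c/t)^{2q-1}}{2q}+o(1)\Big].
\end{equation}
Now use \eqref{root} and $(3/2)^{(q-1)/q}\le1+(q-1)/(2q)$. The second bracket is at least $1/4-o(1)$. The first is at least $\gamma-o(1)$ at the left end of $\cU$, and at most $-(q-1)/(4q)+o(1)$ at the right end. So $E$ is strictly concave, and $u_*$ is at distance at least $c\delta\gg1/N$ from both ends. Laplace's method gives
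\begin{equation}\label{lap}
\int_\cU\frac N{q\,t(u)^{q-1}}\,e^{E(u)}du=(1+o(1))B_N(s).
\end{equation}

\emph{Step 2: the active events.} If $G_1$ is active, Proposition~\ref{P} gives
\begin{equation}\label{G1}
\PP_N(\hat s\in I,\ G_1)\sim|I|A_N(s),\qquad\PP_N(\cS\cap G_1)\le CA_N(s).
\end{equation}
If $G_2$ is active, we claim that
\begin{equation}\label{G2}
\PP_N(\hat s\in I,\ G_2)\sim|I|B_N(s),\qquad\PP_N(\cS\cap G_2)\le e^{o(N)}B_N(s).
\end{equation}
In \eqref{peel}, fix $\xi$ with $\hat u\in\cU$. The function $F$ increases in $t>R$. So $\hat s\in I$ confines $t$ to an interval that contains $t(\hat u)$ and has length $(1+o(1))N|I|/(q\,t(\hat u)^{q-1})$. Divide $\cU$ into cells with lengths between $n^{-4}$ and $2n^{-4}$. Within a cell $t$ varies by $O(N^{-3})$, so $w(t)$ and the product in \eqref{peel} may be evaluated at a single value of $t$, at the cost of a factor $1+o(1)$. Apply Proposition~\ref{P}(b) to each cell with $\epsilon=\theta/t$. Summing gives $|I|$ times the integral \eqref{lap}, which is the first claim.

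On $\cS\cap G_2$ we have $t\ge t(\hat u)-N^{-3}$. Bound the product by $1$ and the integral of the decreasing function $w$ by $CNw(t(\hat u))$. Then sum over the cells with $\epsilon=0$. Since $nH=O(N/t_c)=o(N)$, this gives the second claim.

\emph{Step 3: the other configurations.} Let $\mathcal B$ be the part of $\cS\cap\{x_{(2)}\le R\}$ that lies in no active event. We show that
\begin{equation}\label{bad}
\PP_N(\mathcal B)\le e^{-N}p_N(s).
\end{equation}
The difference between $s$ and $\inf I$ is at most $N^{-4}$. It does not affect the following bounds and is not displayed. By Proposition~\ref{P}(a), if $d_0$ is small enough,
\begin{equation}\label{sea}
\PP_n\big(\pm(\hat u-\bar s)\ge d,\ \xi_{(1)}\le R'\big)\le
\begin{cases}e^{N-\beta N^2\Phi(\bar s\pm d)},&0\le d\le d_0,\\ e^{N-cN^2d^2},&d\ge0.\end{cases}
\end{equation}
The second bound follows from the first because $1\le\hat u\le R'^{\,q-1}$ on this event. The same bounds hold for $\hat s$ on $G_1$. When $t>R$ we use \eqref{peel} with the product bounded by $1$. By passing to subsequences, we may assume that $y$ converges in $[0,\infty]$ and that the set of active events does not depend on $N$.

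\emph{Suppose that $y$ has a finite limit.} For $b\ge0$ put $f_y(b)=\frac{q-1}q(y-b)^2+b^{1/q}$. By \eqref{scales} and \eqref{root},
\begin{equation}\label{logs}
\ln A_N=-\kappa Nt_c\,[f_y(0)+o(1)],\qquad\ln B_N=-\kappa Nt_c\Big[\min_{|y-b|\le\gamma}f_y(b)+o(1)\Big],
\end{equation}
the latter when $G_2$ is active. We have
\[
f_y(b)-f_y(0)=\frac{2(q-1)}q\,b\,\Big[\frac b2+\frac q{2(q-1)}b^{1/q-1}-y\Big],
\]
and the bracket has its unique minimum $y_c-y$ at $b=1$. So the only minimizer of $f_y$ is $0$ if $y<y_c$, and the minimizers are $0$ and $1$ if $y=y_c$. If $y>y_c$, then $f_y-f_{y_c}$ is strictly decreasing, so every minimizer has $b\ge1$. At a positive minimizer, $f_y'=0$ gives $0<y-b\le1/(2q-2)<\gamma$. It follows that $\ln p_N=-\kappa Nt_c[\min f_y+o(1)]$ and that $p_N\ge A_N$. Since $t_c\to\infty$, an inactive $G_1$ contributes at most $e^{-2N}p_N$.

For $t>R$, the event $\cS$ forces $\hat u\ge s-t^q/N$. Choose a small constant $\eta$ and split the range of $t$ in three.

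(i) If $R<t\le\eta t_c$, then by \eqref{ell} and \eqref{sea} the integrand in $t$ is at most $\exp[-\kappa Nt/2+N-\beta N^2\Phi(s)+CN\delta t^q]$. Here $\delta t^{q-1}\le\sigma^2\eta^{q-1}$, so the last term is at most $\kappa Nt/4$. As $\kappa R\ge20$, the integral is at most $e^{-2N}A_N$.

(ii) The range $t>t_c/\eta$ has probability at most $e^{-\kappa Nt_c/(2\eta)}\le e^{-2N}p_N$, by \eqref{ell}.

(iii) In the remaining range put $b=(t/t_c)^q$. On $\mathcal B$ we have $|\hat u-\bar s|\ge a\delta$, where $a=\max(y-b,\gamma)$ if $G_2$ is active and $a=\max(y-b,0)$ otherwise. The integrand is at most $\exp\{-\kappa Nt_c[b^{1/q}+\frac{q-1}qa^2-o(1)]\}$. On $\{a,b\ge0,\ a+b\ge y\}$ the function $b^{1/q}+\frac{q-1}qa^2$ has minimum $\min f_y$, attained only when $a=y-b$ and $b$ minimizes $f_y$. For $b>0$ this requires $y\ge y_c$ and $a<\gamma$, which is excluded here. By compactness this range contributes at most $e^{-cNt_c}p_N$.

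\emph{Suppose that $y\to\infty$.} Let $t_0=t(\bar s)\sim t_cy^{1/q}$. Since $E(u_*)\ge E(\bar s)$, we have $p_N\ge w(t_0)e^{-o(N)}\ge e^{-CNt_0}$. Note that $N^2\delta^2\asymp Nt_c$. By \eqref{sea}, $G_1$ contributes at most $e^{N-cNt_cy^2}$. By \eqref{ell}, the range $t>t_+$ contributes at most $w(t_0)e^{-cN^2}$. Both are below $e^{-2N}p_N$.

Let $R<t\le t_+$. On $\cS$ we have $F(t,\hat u)\ge F(t_0,\bar s)$, and $F_t(t,\bar s)\ge qt^{q-1}/2$. For $t<t_0$ this gives $N(\hat u-\bar s)\ge(t_0^q-t^q)/2$. So on $\mathcal B$,
\[
|\hat u-\bar s|\ge d:=\max\big\{\gamma\delta,\ t_0^{q-1}(t_0-t)/(2N)\big\}.
\]
On the other hand, $\ell(t)-\ell(t_0)\le CN(t_0-t)_+\le CN^2d\,t_0^{1-q}$. This is $o(N^2d^2)$, because $t_0^{1-q}=o(\delta)$. By \eqref{sea} the integrand is at most $w(t_0)e^{-cN^2d^2}\le w(t_0)e^{-cNt_c}$. This completes the proof of \eqref{bad}.

Together, \eqref{G1}, \eqref{G2} and \eqref{bad} give $\PP_N(\cS,\ x_{(2)}\le R)\le e^{o(N)}p_N$. Lemma~\ref{L3} then gives $\PP_N(\cS,\ x_{(2)}>R)\le e^{-N+o(N)}p_N$. Thus everything outside the active events contributes $o(|I|p_N)$, and the first assertion of Theorem~\ref{T2} follows.

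\emph{Step 4: the density.} Let $\alpha\ge0$. Write $x_i=1+re_i$, where $e$ is a unit vector with $\sum e_i=0$. Given $e$, the density of $r$ is proportional to $r^D\prod_i(1+re_i)^\alpha$ on an interval starting at $0$, where $D=N-2+\kappa N(N-1)$. The product is nonincreasing in $r$, since its logarithm is concave and stationary at $0$. The function $\hat s(r)$ is convex and increasing, with $\hat s(0)=1$. Hence $r/(\hat s-1)$ and $dr/d\hat s$ are nonincreasing too. After integration over $e$, the density of $\hat s$ divided by $(s-1)^D$ is nonincreasing in $s$. The factor $(s-1)^D$ changes by $1+o(1)$ over a distance $N^{-4}$. Applying the first assertion to $[s-N^{-4},s]$ and to $[s,s+N^{-4}]$ bounds the density from above and from below. \qed

\medskip
{\em The Coexistence Window.} It remains to prove Corollary~\ref{C}. The proof above shows that, given $\hat s\in I$, the active events $G_1$ and $G_2$ have probabilities $A_N/p_N+o(1)$ and $B_N/p_N+o(1)$, and all else has probability $o(1)$. By \eqref{logs}, $B_N/A_N$ tends to $0$ when the limit of $y$ is below $y_c$, and to $\infty$ when it is above. By continuity there is a root $s_2=\bar s+(y_c+o(1))\delta$, and the logistic formula needs proof only when $y\to y_c$.

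In that case \eqref{root} and \eqref{Eder} give $t_*\sim t_c$ and $u_*-\bar s\sim\delta/(2q-2)$. The prefactor of $B_N$ is then the same at $s$ and at $s_2$, up to $1+o(1)$. Since $E'(u_*)=0$,
\[
\frac d{ds}E(u_*)\sim\frac{N\ell'(t_*)}{q\,t_*^{q-1}}\sim-\frac{\beta N^2\delta}{\sigma^2}\,\frac1{2q-2},\qquad\text{whereas}\qquad
\frac d{ds}\ln A_N\sim-\frac{\beta N^2\delta}{\sigma^2}\,y_c .
\]
As $y_c-1/(2q-2)=1$, we get $\ln(B_N/A_N)=(1+o(1))\beta N^2\delta(s-s_2)/\sigma^2+o(1)$. This is the logistic law.

Finally, repeat Step 2 with $\hat u$ restricted to $\hat u\le u_*+a/N$, for a fixed real $a$. By \eqref{Eder}, given $\hat s\in I$ and $G_2$, the variable $N(\hat u-u_*)$ is asymptotically normal with mean $0$ and variance $\sigma^2/(\beta\Delta)$. Now $x_{(1)}=t(\hat u)+O(N^{-3}t_*^{1-q})$, and $t'(u)\sim-N(1-t_*/N)^q/(q\,t_*^{q-1})$ for $u=u_*+O(1/N)$. This gives the stated law of $x_{(1)}$. \qed

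\medskip
In conclusion, for fixed $q>1$ and $M-N$, the density of the R\'enyi entropy between any fixed positive value and the typical one is given, with vanishing relative error, by two explicit terms. They correspond to a spectrum with no detached eigenvalue and to a spectrum with exactly one. Their ratio determines both the position of the condensation transition and its rounding at finite $N$. On the high-entropy side, the order of the transition is set by the behavior of $x^q$ at the origin and varies continuously between three and four. We have not determined the prefactors on that side, or the exact asymptotics as the entropy tends to zero.

\end{document}
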